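# A Short Proof of the Limiting Distribution of Maximin and Minimum Energy Designs in the Unit Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Dasgupta, Tuo, and Wu (2015) proved that maximin distance designs in $[0,1]^p$ with the smallest index are asymptotically uniform. We derive this from a single finite-sample inequality: if a maximin design has minimum distance $\delta$, then the fraction of its points in a box with sides $s_1,\dots,s_p$ is at most $\prod_l(s_l+\delta)$. The inequality is proved by repeating the contents of the box periodically and comparing the result with the design itself. It needs no condition on the index, and it bounds the star discrepancy of an $n$-point maximin design by $O(n^{-1/p})$ for fixed $p$. The same argument shows that exact optimizers of the maximin form of the energy criterion, with charge $f^{-1/(2p)}$, have limiting density $f$ whenever $f$ is a Riemann integrable density on the cube.

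KEY WORDS: Best packing; Discrepancy; Space-filling designs; Weak convergence.

## 1. INTRODUCTION

An experimenter who spreads runs as far apart as possible expects each part of the experimental region to receive its fair share of them. This is not obvious, because the maximin criterion of Johnson, Moore, and Ylvisaker (1990) sees only the closest pair of runs. Joseph, Dasgupta, Tuo, and Wu (2015), hereafter JDTW, confirmed the expectation as part of their theory of *minimum energy designs* (MEDs), in which a run at $x$ carries a charge $q(x)$. Their Theorem 1 says that, with equal charges, the MEDs in $[0,1]^p$ with the smallest index converge to the uniform distribution. Their Result 1, argued heuristically, says that the limiting density is proportional to $q^{-2p}$ when $1/q$ is differentiable and bounded away from zero.

Several proofs of these statements are available. The proof of Theorem 1 in JDTW rests on a lemma about the index and on four packing estimates for cubes, balls, and spherical shells. Joseph et al. (2019) proved Result 1 for Lipschitz charges, again with the smallest index, by an argument that they describe as long and technical. In the packing literature, Borodachov, Hardin, and Saff (2007, Theorem 2.2) had already established asymptotic uniformity on rectifiable sets of positive measure, using the asymptotics of Riesz energies. Borodachov, Saff, and Hardin (2008) treated weighted distances.

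The shortest earlier route known to us is the argument of Borodachov, Hardin, and Saff (2007), trimmed to the cube so that Riesz energies are not needed. With $\delta_n$ denoting the maximin distance, it has four steps:

1. Prove that $n^{1/p}\delta_n$ converges, by tiling and comparing different sample sizes.
2. Show that the limit is positive and finite.
3. Apply the limit both to the whole cube and to the points in a subregion, and divide to obtain an asymptotic upper bound on the share of the subregion.
4. Take complements.

Hardin, Saff, and Vlasiuk (2021) develop this kind of scaling argument for general short-range interactions.

We replace the first three steps by one comparison at a fixed $n$. An overcrowded box could be copied throughout the cube, and the copies would form a better design. No limiting constant, lower bound on $\delta_n$, or index enters the proof. The two tools used for copying, periodic repetition and averaging over translations, are classical (Blichfeldt 1914; Rogers 1964). So is the reduction of a variable weight to small cells. Our contribution is to apply them to a piece of the optimal design itself, which makes the asymptotics of $\delta_n$ unnecessary.

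Section 2 states the results and explains the idea. Section 3 applies them to other regions and distances, and Section 4 notes their limits. The Appendix contains complete proofs, none of which invokes a result from the works cited above.

## 2. MINIMUM ENERGY DESIGNS

### 2.1 Energy Criterion

Let $\mathcal X=[0,1]^p$, let $d$ be the Euclidean distance, and let $|A|$ be the volume of $A$. A *box* is a product of $p$ bounded intervals, with or without their endpoints. A set is *$r$-separated* if any two of its points are at distance at least $r$.

For a charge function $q:\mathcal X\to(0,\infty]$, define the weighted distance

$$
w(x,y)=\frac{d(x,y)}{q(x)q(y)},
$$

which is zero if either charge is infinite. For $n\ge2$, an *MED* is an $n$-point set $D_n\subset\mathcal X$ that maximizes the smallest weighted distance between two of its points. This is criterion (5) of JDTW, to which their Theorem 1 and Result 1 refer. When $q\equiv1$, an MED is a maximin distance design. Write $\delta_n$ for the optimal value, and put

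$$
\mathcal P_n(A)=\frac{\#(D_n\cap A)}{n}.
$$

The *index* of a design is the number of pairs that attain its smallest weighted distance. JDTW select an MED with the smallest index, whereas we allow any MED. We use optimality only in the following form:

$$
\text{if } E\subset\mathcal X \text{ and } w(x,y)>\delta_n \text{ for all distinct } x,y\in E,\quad\text{then } \#E<n. \tag{1}
$$

Indeed, any $n$ points of such a set would form a better design than $D_n$.

### 2.2 Limiting Distribution With Equal Charges

**Theorem 1.** *Let $q\equiv1$, and for each $n\ge2$ let $D_n$ be any MED. Every box $B\subset\mathcal X$ with sides $s_1,\dots,s_p$ satisfies*

$$
\mathcal P_n(B)\le\prod_{l=1}^p(s_l+\delta_n). \tag{2}
$$

*Consequently, with $[0,x]=\prod_l[0,x_l]$ and $p$ fixed,*

$$
\sup_{x\in\mathcal X}\Big|\mathcal P_n([0,x])-\prod_{l=1}^p x_l\Big|\le p\{(1+\delta_n)^p-1\}=O(n^{-1/p}), \tag{3}
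$$

*and $\mathcal P_n$ converges weakly to the uniform distribution on $\mathcal X$.*

The last assertion contains Theorem 1 of JDTW. To see why (2) holds, suppose that $B$ contains $k$ design points. Repeat them periodically, leaving corridors of width $\delta_n$ between the copies of $B$. The resulting pattern is $\delta_n$-separated and has $k/\prod_l(s_l+\delta_n)$ points per unit volume. If this number exceeded $n$, we could enlarge the pattern slightly and still find a translate with at least $n$ points in $\mathcal X$, contradicting (1).

### 2.3 Limiting Distribution With Unequal Charges

For unequal charges we copy the same pattern at different scales in different parts of the cube.

**Theorem 2.** *Let $f$ be a bounded, Riemann integrable probability density on $\mathcal X$. Let $q\propto f^{-1/(2p)}$, with $q=\infty$ where $f=0$. If $D_n$ is an MED for each $n\ge2$, then $\mathcal P_n$ converges weakly to the distribution with density $f$.*

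MEDs exist whenever $f$ is upper semicontinuous, because the criterion is then upper semicontinuous on the compact set $\mathcal X^n$ and has a positive maximum. Under the hypotheses of Result 1 of JDTW, $q^{-2p}$ is continuous and positive. Normalizing it to a density shows that Result 1 is a special case of Theorem 2.

## 3. APPLICATIONS

### 3.1 Vanishing Densities and Nonrectangular Regions

Theorem 2 allows $f$ to vanish. It therefore covers the Beta$(4,2)$ density that JDTW use as an illustration, which falls outside the hypotheses of their Result 1.

It also covers regions such as their circular wafer. Let $R\subset\mathcal X$ be closed with a boundary of volume zero, and let $f$ be a continuous probability density on $R$. Its extension by zero is Riemann integrable and upper semicontinuous. The MEDs for the extension have $\delta_n>0$, so they lie in $R$ and are exactly the MEDs constrained to $R$. These designs therefore have limiting density $f$.

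### 3.2 Other Distances

The proofs use only that $d$ is translation invariant, scales linearly under dilation, and satisfies

$$
\|x-y\|_\infty\le d(x,y)\le C\|x-y\|_\infty
$$

for some constant $C$. The triangle inequality is never needed. Both theorems thus hold for $d(x,y)=(\sum_l|x_l-y_l|^s)^{1/s}$ with any $0<s<\infty$, on replacing $\sqrt p$ by $C=p^{1/s}$ in (A.1) below. Multiplying $d$ by a constant does not change the MEDs, so this recovers Theorem 1 of Joseph et al. (2019) for positive Lipschitz charges, without the index condition.

## 4. CONCLUDING REMARKS

The limiting distribution of an MED follows from comparing the design with copies of its own parts. For equal charges, the comparison also gives the finite-sample bound (3). Its order is sharp for $p=1$, since $\mathcal P_n$ has atoms of mass $1/n$. We do not claim that it is sharp for the Euclidean distance when $p\ge2$.

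The results concern exact optimizers of the maximin form of the criterion. They do not address energies with a finite exponent, or designs built one point at a time. Some restriction of this kind is necessary, because greedy maximin sequences can fail to be asymptotically uniform (López García and Saff 2010, Proposition 2.13).

Our account of the proofs in JDTW and Joseph et al. (2019) is based on those articles, not on their supplementary files. For Borodachov, Saff, and Hardin (2008) it is based on the abstract, and we claim no priority for the generality of Theorem 2.

## APPENDIX: ONE LEMMA AND THE PROOFS

**Lemma A.1.** *Let $r,t>0$, and let $S$ be an $r$-separated set of $k$ points in a box with sides $s_1,\dots,s_p$. Then every box $A$ contains a $tr$-separated set of cardinality at least*

$$
\frac{k\,|A|}{t^p\prod_l(s_l+r)}.
$$

*Proof.* Translate $S$ by every vector of the lattice $\prod_l(s_l+r)\mathbb Z$. Points in different copies differ by at least $r$ in some coordinate, so the union is $r$-separated. Dilate it by $t$ to obtain a $tr$-separated set $\Lambda$, with $k$ points in each translate of the period cell $K=\prod_l[0,t(s_l+r))$.

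Let $U$ be uniform on $K$. The lattice translates of $K$ tile $\mathbb R^p$, so the copies of each point of $S$ contribute $|A|/|K|$ to the expectation of $\#\{(\Lambda+U)\cap A\}$. This expectation is therefore $k|A|/|K|$, and some value of $U$ gives at least that many points. ∎

We also use the pigeonhole principle. Divide $\mathcal X$ into $m^p<n$ equal cubes, where $m=\lceil n^{1/p}\rceil-1$. Among any $n$ points of $\mathcal X$, two share a cube and hence satisfy

$$
d(x,y)\le\frac{\sqrt p}{n^{1/p}-1}. \tag{A.1}
$$

### Proof of Theorem 1

Apply Lemma A.1 with $S=D_n\cap B$, $r=\delta_n$, $A=\mathcal X$, and any $t>1$. The set it provides has all distances greater than $\delta_n$, so (1) gives

$$
\frac{n\,\mathcal P_n(B)}{t^p\prod_l(s_l+\delta_n)}<n.
$$

Letting $t\downarrow1$ proves (2).

Since each $s_l\le1$, expanding the product in (2) shows that

$$
\mathcal P_n(B)-|B|\le(1+\delta_n)^p-1
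$$

for every box $B\subset\mathcal X$. Taking $B=[0,x]$ gives one side of (3). The set $\mathcal X\setminus[0,x]$ is a disjoint union of at most $p$ boxes, classified by the first coordinate that exceeds the corresponding coordinate of $x$. Summing the inequality over these boxes gives the other side.

By (A.1), $\delta_n=O(n^{-1/p})$. The distribution functions therefore converge, and so $\mathcal P_n$ converges weakly to the uniform distribution. ∎

### Proof of Theorem 2

Multiplying $q$ by a constant does not change the MEDs, so we may take

$$
w(x,y)=\{f(x)f(y)\}^{1/(2p)}d(x,y).
$$

We have $\delta_n>0$ because $f$ is positive at infinitely many points. We have $\delta_n\to0$ by (A.1), because $f$ is bounded.

Divide $\mathcal X$ into closed cubes $Q_j$ of side $h=1/m$, and let $a_j$ and $b_j$ be the infimum and supremum of $f$ on $Q_j$. Riemann integrability gives $\sum_ja_jh^p\to1$ and $\sum_jb_jh^p\to1$ as $m\to\infty$. Fix $m$ large enough that $\sum_ja_j>0$. We claim that, for every $i$,

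$$
\limsup_{n\to\infty}\mathcal P_n(Q_i)\le\frac{b_i}{\sum_ja_j}. \tag{A.2}
$$

If $b_i=0$, then $Q_i$ contains no design point, because $\delta_n>0$. Suppose that $b_i>0$. The set $S=D_n\cap Q_i$ is then $r_n$-separated, where $r_n=\delta_nb_i^{-1/p}\to0$.

Fix $\theta>1$. For each $j$ with $a_j>0$, apply Lemma A.1 to $S$, with $t=\theta(b_i/a_j)^{1/p}$ and with $A$ the cube of side $h/\theta$ concentric with $Q_j$. This gives a $\theta\delta_na_j^{-1/p}$-separated subset $E_j$ of that smaller cube, with

$$
\#E_j\ge\frac{n\,\mathcal P_n(Q_i)\,a_j}{\theta^{2p}(1+r_n/h)^p\,b_i}.
$$

Two points of the same $E_j$ have $w\ge\theta\delta_n>\delta_n$. Two points of different sets $E_j$ have $w\ge a^{1/p}h(1-1/\theta)$, where $a$ is the smallest positive $a_j$. This bound is positive and does not depend on $n$, so it also exceeds $\delta_n$ for large $n$. For such $n$, (1) gives $\sum_j\#E_j<n$, and hence

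$$
\mathcal P_n(Q_i)<\theta^{2p}(1+r_n/h)^p\,\frac{b_i}{\sum_ja_j}.
$$

Letting $n\to\infty$ and then $\theta\downarrow1$ proves (A.2).

Now let $g:\mathcal X\to[0,1]$ be continuous. By (A.2),

$$
\limsup_{n\to\infty}\int g\,d\mathcal P_n\le\frac{\sum_i(\max_{Q_i}g)\,b_ih^p}{\sum_ja_jh^p}.
$$

As $m\to\infty$, the denominator tends to $1$. The numerator tends to $\int gf$, because $g$ is uniformly continuous and $\sum_i(b_i-a_i)h^p\to0$. Thus $\limsup_n\int g\,d\mathcal P_n\le\int gf$. The same inequality for $1-g$ gives $\liminf_n\int g\,d\mathcal P_n\ge\int gf$, which proves weak convergence. ∎
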